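# A Short Convergence Proof for the Forward Construction of Majority Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mayoraz and Aviolat gave an algorithm that grows a feedforward network with weights in {−1, 0, +1}, one unit at a time, and proved that it converges on every coherent Boolean task. Their proof depends on separating one pair of points while keeping another pair together, which they achieve through four cases. This note replaces that analysis by a few lines on conjunctions of two literals. A single count then shows that each layer is completed and that only finitely many layers are built. On a task of $p\ge 2$ points, every hidden layer has at most $p-2$ units, where the original argument gave $O(p^2)$.

## 1 Introduction

Neural networks with very small integer weights are attractive for hardware, but they are hard to train. A constructive algorithm eases the difficulty by inserting units until all the examples are classified correctly. The first thing to establish about such an algorithm is that it stops.

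For unrestricted weights, convergence is known for the *tiling* algorithm [MN89] and the *upstart* algorithm [Fre90], among others. These proofs choose the magnitudes of the weights freely, so they do not apply as they stand to weights in {−1, 0, +1}. For that model, Mayoraz and Aviolat [MA95, MA96] designed a cost function with two infinite barriers. Their main theorem, Proposition 5.2 of [MA95], states that minimizing this cost at each new unit makes the construction converge. I know of no proof other than theirs. All comparisons below refer to the text of the report [MA95].

That proof reduces the theorem to a statement about two pairs of vertices of the cube. It then compares the sets of coordinates on which the two pairs differ, refines the comparison by sign patterns, and selects weights in each of four cases. The present proof keeps the reduction, which is theirs, and removes this analysis. The observation is that one point of the first pair lies outside the second pair. If a literal does not already do the job, a second literal cuts this point off from all the others.

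Section 2 defines the model and section 3 the algorithm. The whole proof is in section 4 and relies on no outside result.

## 2 Majority functions and literals

Let $\mathbb B=\{-1,+1\}$, with $+1$ read as true. A *majority function* on $\mathbb B^n$ has the form

$$
f(\boldsymbol z)=\operatorname{sgn}(w_0+\boldsymbol w^\top\boldsymbol z),
\qquad \boldsymbol w\in\{-1,0,+1\}^n,\quad w_0\in\{-\tfrac12,+\tfrac12\}.
$$

In a *majority network*, every unit computes such a function.

The two constants and the *literals* $\pm z_i$ are majority functions. So is the conjunction of two literals $g,h$ on different variables:

$$
g\wedge h=\operatorname{sgn}(g+h-\tfrac12). \tag{1}
$$

This is the classical realization of AND by a majority gate (see for instance [EL26]). For any two distinct points $\boldsymbol x,\boldsymbol y$, some literal is true at $\boldsymbol x$ and false at $\boldsymbol y$: take $x_iz_i$, where $x_i\ne y_i$.

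A *task* is a non-empty set $A\subseteq\mathbb B^n$ with a target function $b:A\to\mathbb B$. Each point thus has a single target, which is the condition called *coherence* in [MA95]. The *size* of the task is $|A|$. A function or a network *realizes* the task if it agrees with $b$ on $A$.

## 3 Forward Construction of Majority Networks

This section restates the method of [MA95].

### 3.1 Classes and cost function

Suppose that a layer under construction for the task $(A,b)$ has units $\pi=(\pi_1,\dots,\pi_t)$. Two points of $A$ are in the same *class* if they have the same image under $\pi$. For $t=0$, the only class is $A$. Following [MN89], a class is *faithful* if $b$ is constant on it.

A candidate $f$ for the next unit has cost $c_2(f)=+\infty$ if it meets either of two barriers:

- **(B1)** $f$ is constant on every unfaithful class.
- **(B2)** Once $f$ is added, no faithful class has two or more points and no unfaithful class has three or more.

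Otherwise its cost is

$$
c_2(f)=\omega_1\sum_{C\text{ unfaithful}}m_C(fb)\;+\;\omega_2\sum_{C\text{ faithful}}m_C(f). \tag{2}
$$

Here $\omega_1,\omega_2>0$ are fixed, the sums run over the classes before $f$ is added, and $m_C(\varphi)$ is the smaller of the numbers of points of $C$ where $\varphi=+1$ and where $\varphi=-1$. The convergence proof uses only the fact that (2) is finite.

### 3.2 The algorithm

1. If a majority function realizes the current task $(A,b)$, make it the output unit and stop.
2. Otherwise, open an empty layer. While some class is unfaithful, add to the layer a majority function that minimizes $c_2$.
3. Let $\pi$ be the completed layer. Replace the task by $(\pi(A),b')$, where $b'(\pi(\boldsymbol a))=b(\boldsymbol a)$, and return to step 1.

The target $b'$ is well defined because all classes are faithful. The new task has one point for each class.

The test in step 1 needs no separate optimization. A task with a constant target, or with at most two points, is realized by a constant or a literal. For any other task, a candidate for the first unit has cost zero exactly when it or its negation, which is also a majority function, realizes the task. If one prefers to stop as soon as the task is linearly separable, the algorithm stops no later.

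## 4 Convergence

> **Lemma 4.1** Let $\{\boldsymbol x,\boldsymbol y\}$ and $\{\boldsymbol u,\boldsymbol v\}$ be different two-element subsets of $\mathbb B^n$, not necessarily disjoint. Some majority function $f$ satisfies $f(\boldsymbol x)\ne f(\boldsymbol y)$ and $f(\boldsymbol u)=f(\boldsymbol v)$.

**Proof**: Since the pairs differ, we may assume that $\boldsymbol x\notin\{\boldsymbol u,\boldsymbol v\}$. Take a literal $g$ true at $\boldsymbol x$ and false at $\boldsymbol y$. If $g(\boldsymbol u)=g(\boldsymbol v)$, let $f=g$.

Otherwise, say $g$ is true at $\boldsymbol u$ and false at $\boldsymbol v$. Take a literal $h$ true at $\boldsymbol x$ and false at $\boldsymbol u$. Then $f=g\wedge h$ is true at $\boldsymbol x$ and false at $\boldsymbol y,\boldsymbol u,\boldsymbol v$. It is a majority function by (1), since $g$ and $h$ agree at $\boldsymbol x$ but not at $\boldsymbol u$, and hence use different variables. △

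> **Proposition 4.2** On every task, and however ties are broken, the algorithm of section 3.2 stops with a majority network that realizes the task. If the task has size $p\ge2$, the network has at most $p-2$ hidden layers, each with at most $p-2$ units.
>
> The same holds if step 2 adds any majority function of finite cost instead of a minimizer. Such a function always exists.

**Proof**: Call two distinct points *twins* if they have the same class and the same target. A faithful class contains twins exactly when it has at least two points, and an unfaithful class exactly when it has at least three. So (B2) says that no twins remain.

Consider a layer opened on a task of size $q$. No constant or literal realizes this task, so $q\ge3$ and the initial class contains twins. By (B2), there are still twins after each unit of finite cost.

As long as some class is unfaithful, choose $\boldsymbol x,\boldsymbol y$ in it with different targets, and choose twins $\boldsymbol u,\boldsymbol v$. These pairs differ, because twins have equal targets. The function given by lemma 4.1 divides an unfaithful class and leaves $\boldsymbol u,\boldsymbol v$ twins, so it avoids both barriers. Thus a unit of finite cost is always available, and every minimizer has finite cost.

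Now count the classes. Their number starts at $1$, increases with each unit by (B1), and never exceeds $q-1$ because there are twins. The layer is therefore complete after at most $q-2$ units, and the next task has size at most $q-1$. Since layers are opened only on tasks of size at least $3$, the algorithm stops, with the stated bounds. Step 3 preserves the target of every point, so the final network realizes the original task. △

This one count gives both the *vertical* convergence (each layer ends) and the *horizontal* convergence (the sequence of layers ends). Splitting classes until they are faithful is the mechanism of the tiling algorithm [MN89]. The proof in [MA95] measures progress within a layer by the number of unseparated pairs with opposite targets, which accounts for its bound of $O(p^2)$ units per layer.

The last part of proposition 4.2 also covers the *back-forth* method of [MA95, section 6], in the version that trains one unit at a time. That method keeps the two barriers and the rule for closing a layer, and only replaces (2) by another finite expression. No claim is made here about the variant that retrains earlier units.

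## 5 Conclusions

The convergence theorem of Mayoraz and Aviolat follows from two facts: literals distinguish the points of the cube, and a majority unit can compute the conjunction of two literals. Their proof also uses units with at most two non-zero weights. The simplification lies in choosing the unit so that it isolates one point, which makes the comparison of coordinate sets and sign patterns unnecessary. One non-zero weight would not suffice in lemma 4.1: if the pairs are opposite edges of a square, a function of one variable separates both or neither.

The lemma also provides an explicit unit of finite cost at every step. A local search that starts from this unit and returns the best solution it has seen therefore inherits the convergence guarantee, whether or not it finds a minimum.
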